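# Optimality of periodic controls among non-periodic operations of the chemostat with a set-point on window averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-species chemostat used for water treatment, with a Lipschitz growth function that need not be convex or monotone. The nominal steady state has its dilution rate strictly inside the control bounds, and growth is no faster at lower concentrations. We allow arbitrary measurable controls and initial states, and require the output concentration to have the same mean on consecutive time windows of length at most $T/2$. We prove that the largest long-run flow for a given mean, and the smallest mean for a given flow, are attained by $T$-periodic solutions. The known optimal periodic controls are therefore optimal in a much larger class. For windows of length $T$, period $2T$ is optimal, and it is strictly better than period $T$ whenever the latter improves on the steady state. Under bounds on moving averages of length $T$, period $T$ remains optimal.

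*Key words:* chemostat, periodic control, long-run average, window constraints, occupation measures, duality.

## 1 Introduction

A bioreactor fed at a varying rate can sometimes treat more water than at steady state, for the same mean quality of the effluent. We study how far this effect can be pushed in the chemostat model

$$\dot s=-\tfrac1Y\mu(s,x)x+D(s_{in}-s),\qquad \dot x=(\mu(s,x)-D)x. \tag{1}$$

Here $s\ge0$ is the pollutant, $x>0$ the biomass, $Y$ the yield and $s_{in}$ the input concentration. The dilution rate $D(\cdot)$ is measurable with values in $[D_-,D_+]$, where $0\le D_-<D_+$.

Write $\langle\cdot\rangle_T$ for the mean over a period. Bayen, Rapaport and Tani [2] studied

$$V_T(\bar D)=\inf\{\langle s\rangle_T:\ \langle D\rangle_T\ge\bar D\},\qquad W_T(\bar s)=\sup\{\langle D\rangle_T:\ \langle s\rangle_T\le\bar s\}, \tag{2}$$

where the extrema run over $T$-periodic solutions. Building on [1], they proved that these problems are dual and that bang-bang controls with two switches solve them [2, Props. 4, 6, 7]. They assumed convex increasing growth, or locally convex increasing growth and small $T$. Guilmeau and Rapaport [5] then treated the scalar periodic problem with an input integral constraint without convexity, and showed that its optimal solutions are bang-singular-bang.

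These results compare a periodic control with other controls of the same period. In [2], however, $T$ comes from the interval over which the effluent is averaged, and such a rule does not force the plant to run periodically. Long-run optima of planar systems with averaged constraints can be built from periodic or stationary solutions [4], but with no prescribed period. Moving-average constraints have been studied in predictive control [7]. We know of no earlier determination of the best non-periodic operation of (1) under window constraints.

Call *operation* any solution of (1) on $[0,\infty)$, and let

$$Q=\limsup_{t\to\infty}\frac1t\int_0^tD.$$

An operation is *balanced at level $c$ with lag $\tau$* if there are times $t_0<t_1<\cdots\to\infty$ such that

$$t_{k+1}-t_k\le\tau,\qquad \int_{t_k}^{t_{k+1}}(s-c)\,dt=0\quad\text{for all }k.$$

**Problem 1** *Minimize $c$ over operations with $Q\ge\bar D$ that are balanced at level $c$ with lag $T/2$.*

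**Problem 2** *Maximize $Q$ over operations that are balanced at some level $c\le\bar s$ with lag $T/2$.*

Every $T$-periodic solution is balanced at level $\langle s\rangle_T$ with lag $T/2$. Indeed, $t\mapsto\int_t^{t+T/2}(s-\langle s\rangle_T)$ changes sign under a shift by $T/2$, so it has a zero. Thus these problems include all the competitors in (2).

Our main result (Theorem 8) is that their values are nevertheless exactly $V_T(\bar D)$ and $W_T(\bar s)$. It holds for every $T>0$ and every Lipschitz growth function, at a nominal point satisfying A1 below. So for a set-point on windows of length $T$, the best flow is $W_{2T}(\bar s)$. The equality of the window means cannot be relaxed to an upper bound (Remark 1).

Sec. 2 introduces the assumptions and tools. Sec. 3 treats the periodic problems in the generality needed later. Sec. 4 proves the main result and its counterpart for moving averages. Sec. 5 discusses the usual growth functions.

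## 2 Assumptions and preliminaries

The following assumptions hold throughout.

**A0.** The function $\mu$ is continuous and non-negative on $[0,\infty)^2\setminus\{(0,0)\}$. The function $\nu(s):=\mu(s,Y(s_{in}-s))$ is Lipschitz on $[0,s_{in}]$, and $\nu(0)=0$.

**A1.** One has $0<\bar s<s_{in}$, $D_-<\bar D<D_+$, $\nu(\bar s)=\bar D$, and $\nu\le\bar D$ on $[0,\bar s]$.

The variable $z=Y(s_{in}-s)-x$ satisfies $\dot z=-Dz$. Hence, as in [2], a periodic solution with $\langle D\rangle_T>0$ satisfies

$$\dot s=(D-\nu(s))(s_{in}-s),\qquad s<s_{in},\qquad\langle D\rangle_T=\langle\nu(s)\rangle_T. \tag{3}$$

Its upward and downward speeds are bounded by

$$v_+(s)=(D_+-\nu(s))_+(s_{in}-s),\qquad v_-(s)=(\nu(s)-D_-)_+(s_{in}-s).$$

We extend $\nu$ and $v_\pm$ continuously by constants outside $[0,s_{in}]$. Both speeds are positive exactly on
$$\Omega=\{s\in(0,s_{in}):D_-<\nu(s)<D_+\}.$$
For $\varepsilon\ge0$, put $\eta^\varepsilon_\pm=1/(v_\pm+\varepsilon)$ and $\eta^\varepsilon=\eta^\varepsilon_++\eta^\varepsilon_-$. Thus $\eta^0=+\infty$ outside $\Omega$.

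Measures are non-negative, finite and compactly supported. We write $|m|$ for the mass of $m$ and $I(m)$ for the convex hull of its support. A function is identified with the measure having it as density.

Let $\eta_\pm$ be any positive continuous functions on $\mathbb R$, and let $\eta=\eta_++\eta_-$. An *$\eta$-path* is a Lipschitz function $s(\cdot)$ with
$$-1/\eta_-(s)\le\dot s\le1/\eta_+(s)\quad\text{a.e.}$$
On a compact time interval, its *occupation measure* $m$ is defined by $\int f\,dm=\int f(s(t))\,dt$ (a standard tool, see e.g. [6]).

**Lemma 1** *Consider an $\eta$-path from $p$ to $q$ with range $[a,b]$. If $p\le q$, then $m\ge\eta1_{[a,b]}-\eta_-1_{[p,q]}$. If $p\ge q$, then $m\ge\eta1_{[a,b]}-\eta_+1_{[q,p]}$.*

PROOF. By time reversal, assume $p\le q$. Let $f\ge0$ be continuous and let $G_\pm$ be primitives of $f\eta_\pm$. By the speed bounds, $\int f\,dm$ is at least the positive variation of $G_+\circ s$ plus the negative variation of $G_-\circ s$.

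Since $p\le q$, the positive variation of $G_\pm\circ s$ is at least $G_\pm(b)-G_\pm(a)$, whichever extreme is visited first. The negative variation of $G_-\circ s$ equals its positive variation minus $G_-(q)-G_-(p)$. The inequality follows. □

Fix $T>0$. An *$\eta$-loop* is a measure $m$ of mass $T$ with $m\ge\eta1_{I(m)}$. This includes the Dirac measures $T\delta_c$, and we use the same definition for $\eta^0$.

**Lemma 2**

*(i) If a closed path of duration $T$ is an $\eta^\varepsilon$-path for all $\varepsilon>0$, its occupation measure is an $\eta^0$-loop. This applies to $T$-periodic solutions of (3).*

*(ii) If $m$ is a non-Dirac $\eta^0$-loop, then $I(m)\subset\Omega$, and some $T$-periodic solution has $T\langle s\rangle_T=\int s\,dm$ and $T\langle D\rangle_T=\int\nu\,dm$.*

*(iii) Let $\varepsilon_i\to0$ and $\theta_i\to1$, and let $m_i$ be $\theta_i\eta^{\varepsilon_i}$-loops with bounded barycenters. Then a subsequence, with uniformly bounded supports, converges weakly to an $\eta^0$-loop.*

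PROOF. (i) Apply Lemma 1 and let $\varepsilon\to0$.

(ii) The functions $1/v_\pm$ are integrable on $[a,b]=I(m)$. Being Lipschitz, $v_\pm$ cannot vanish there. By Carathéodory's theorem, we can replace $m-\eta^01_{[a,b]}$ by finitely many atoms in $[a,b]$ with the same integrals of $1$, $s$ and $\nu$. Rise from $a$ to $b$ with $D_+$, stopping at each atom $y$ with $D=\nu(y)$ for a time equal to its mass. Then return with $D_-$.

(iii) The weights are uniformly bounded below, so the intervals $I(m_i)$ are uniformly bounded. Let $m$ be a weak limit. Any compact interval interior to $I(m)$ eventually lies in $I(m_i)$. Hence $m\ge\theta\eta^\varepsilon$ there, for all $\theta<1$ and $\varepsilon>0$. □

A *lowest portion* of a measure is its restriction to some half-line $(-\infty,y)$, together with part of its atom at $y$. *Highest portions* are defined symmetrically.

**Lemma 3** *Suppose $\rho$ gives mass at least $\delta>0$ to each of $(-\infty,y)$ and $(y,\infty)$. Then there is a measure $\tau\le\rho$ of mass $\delta$ and barycenter $y$ that is the sum of a lowest and a highest portion of $\rho$. In particular, $\tau$ vanishes on the interior of $I(\rho-\tau)$.*

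PROOF. Add the lowest portion of mass $\xi$ to the highest portion of mass $\delta-\xi$. The barycenter is continuous in $\xi$. It exceeds $y$ for $\xi=0$ and is below $y$ for $\xi=\delta$. □

Finally, given a weight $\eta$, a level $c$ and $a<b$, set

$$A(a,b)=T(b-c)-\int_a^b(b-s)\eta\,ds,\qquad B(a,b)=T(c-a)-\int_a^b(s-a)\eta\,ds.$$

The pair $(a,b)$ is *feasible* if $A\ge0$ and $B\ge0$, which forces $a<c<b$. Its *cycle* is the following path:

1. rise from $a$ to $b$ at full speed;
2. stay at $b$ for a time $w_b=B/(b-a)$;
3. descend to $a$ at full speed;
4. stay at $a$ for a time $w_a=A/(b-a)$.

The occupation measure $\eta1_{[a,b]}+w_a\delta_a+w_b\delta_b$ has mass $T$ and barycenter $c$. For $\eta=\eta^0$, the cycle is the $T$-periodic solution of (3) with successive controls $D_+,\ \nu(b),\ D_-,\ \nu(a)$.

## 3 Conditions for improvements

Define
$$\Lambda_T(c)=\max\Big\{\frac1T\int\nu\,dm:\ m\text{ is an }\eta^0\text{-loop with barycenter }c\Big\}.$$
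The maximum exists by Lemma 2(iii). Let $L_{ab}$ be the affine function that agrees with $\nu$ at $a$ and $b$. The bang-singular-bang shape in the next statement is the one found in [5]. We include a short proof valid under A0.

**Proposition 4** *The value $\Lambda_T(c)$ is attained by $T\delta_c$, or by the cycle of a pair with $\nu\le L_{ab}$ on $[a,b]$. Consequently,*

$$\Lambda_T(c)=\max\Big\{\nu(c),\ \sup_{(a,b)\text{ feasible for }\eta^0}\Big[L_{ab}(c)-\frac1T\int_a^b(L_{ab}-\nu)\eta^0\,ds\Big]\Big\}. \tag{4}$$

PROOF. The bracket is the mean of $\nu$ along the cycle of $(a,b)$. Let $m$ be a non-Dirac maximizer, with $I(m)=[a,b]$.

Suppose $\nu(y)>L_{ab}(y)$ for some $y\in(a,b)$. For small $\delta$, remove from $m$ the measure $\tau$ of Lemma 3 and put its mass at $y$. The result is a loop with barycenter $c$. As $\tau$ concentrates near $a$ and $b$, the integral of $\nu$ increases by $\delta(\nu(y)-L_{ab}(y))+o(\delta)$, a contradiction.

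Hence $\nu\le L_{ab}$ on $[a,b]$. Replace $m-\eta^01_{[a,b]}$ by the measure on $\{a,b\}$ with the same mass and first moment. This gives the measure of the cycle of $(a,b)$ and does not decrease the integral of $\nu$. □

**Proposition 5** *For every $T>0$:*

*(i) $W_T(\bar s)=\Lambda_T(\bar s)\ge\Lambda_T(c)$ for all $c\le\bar s$, and $V_T(\bar D)=\min\{c:\Lambda_T(c)\ge\bar D\}$. Both problems (2) are solved by a steady state or a cycle that satisfies the constraint with equality.*

*(ii) $W_T(V_T(\bar D))=\bar D$. If $W_T(\bar s)>\bar D$, then also $V_T(W_T(\bar s))=\bar s$.*

*(iii) If $W_T(\bar s)>\bar D$, then $W_{T'}(\bar s)>W_T(\bar s)$ for all $T'>T$.*

*Moreover, $W_T(\bar s)>\bar D$ for some $T$ if and only if $L_{ab}(\bar s)>\bar D$ for some $[a,b]\subset\Omega$ with $a<\bar s<b$.*

PROOF. Let $m$ be an $\eta^0$-loop with barycenter below $\bar s$ and $\int\nu\,dm>T\bar D$. Let $y$ maximize $\nu$ on $I(m)$. By A1, $y>\bar s$. Moving a lowest portion of $m$ to $y$ gives a loop, and some portion carried by $(-\infty,\bar s)$ brings the barycenter to $\bar s$. This strictly increases the integral of $\nu$, so
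$$\int\nu\,dm<T\Lambda_T(\bar s).$$
Since $\Lambda_T(\bar s)\ge\bar D$, Lemma 2 and Prop. 4 give the assertions on $W_T$ in (i) and the second identity in (ii).

By Lemma 2(iii), there is a least $c_1$ with $\Lambda_T(c_1)\ge\bar D$, and $0<c_1\le\bar s$. Suppose $\Lambda_T(c_1)>\bar D$. A maximizing loop is then non-Dirac, by A1. Moving a small highest portion to its lowest point contradicts the minimality of $c_1$.

So $\Lambda_T(c_1)=\bar D$. This value is attained by a cycle, or by $T\delta_{c_1}$, in which case $c_1$ is a steady state for $\bar D$. This proves the rest of (i) and (ii).

If $W_T(\bar s)>\bar D$, the pair given by Prop. 4 has $L_{ab}\ge\nu$ on $[a,b]$ and $L_{ab}(\bar s)>\nu(\bar s)$. The integral in (4) is thus positive. The pair remains feasible for $T'>T$, which proves (iii). Conversely, any $[a,b]\subset\Omega$ with $a<\bar s<b$ is feasible for large $T$, and its bracket tends to $L_{ab}(\bar s)$. □

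## 4 Optimal improvements

We shall decompose the occupation measure of a balanced path into loops of mass $T$, all with the same barycenter. The first step bounds what the path can do outside the range of a cycle.

In Lemma 6 and Prop. 7, the weights $\eta_\pm$ are arbitrary positive continuous functions, and we translate so that $c=0$. We write $A_\theta,B_\theta$ for the functions $A,B$ of the weight $\theta\eta$. A *window* is an $\eta$-path of duration at most $T/2$ with zero integral. Its range contains $0$.

**Lemma 6** *Let $m$ be the occupation measure of a closed path made of finitely many consecutive windows. There is an integer-valued function $j\ge0$, non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$, with the following properties. First, $m\ge j\eta$. Second, for every $\theta\in(0,1]$ and every pair $(\alpha,\beta)$ feasible for $\theta\eta$,*

$$\int_{\mathbb R\setminus[\alpha,\beta]}(s-\alpha)\,dm\le j(\beta)B_\theta(\alpha,\beta),\qquad \int_{\mathbb R\setminus[\alpha,\beta]}(\beta-s)\,dm\le j(\alpha)A_\theta(\alpha,\beta). \tag{5}$$

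PROOF. Call a window from $p$ to $q$ *rising* if $p<q$ and *falling* if $p>q$. If $p=q$, assign it either type. Let $j^+(s)$, resp. $j^-(s)$, count the rising, resp. falling, windows whose range contains $s$ in its interior. Put $j=\max(j^+,j^-)$. All ranges contain $0$, so $j$ has the stated monotonicity.

Since the path is closed, almost every $s$ lies between the endpoints of equally many rising and falling windows. This number is at most $\min(j^+,j^-)$. Summing Lemma 1 over the windows gives
$$m\ge\big(j^++j^--\min(j^+,j^-)\big)\eta=j\eta.$$

An $\eta$-path is also a $\theta\eta$-path, so it suffices to prove (5) for $\theta=1$. By the reflection $s\mapsto-s$, it suffices to prove the first inequality. Insert a stop at $0$ in each window to make its duration exactly $T/2$. This changes neither side of (5).

*Step 1: a reference window.* Cut the cycle of $(\alpha,\beta)$ into two windows of duration $T/2$, as in the Introduction. One is rising and the other falling. Let $m^+$ and $m^-$ be their occupation measures, and $w^\pm=m^\pm(\{\beta\})$. Then
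$$(\beta-\alpha)(w^++w^-)=B(\alpha,\beta).$$
Let $[\alpha',\beta']$ be the range of the rising half, so that $\alpha\le\alpha'<0<\beta'\le\beta$. The measure $m^+$ consists of a density $\zeta\le\eta$ and possible atoms at $\alpha$ and $\beta$. Set

$$\varphi(s)=(s-\alpha)1_{[\alpha,\beta]}(s),\qquad\omega=(\eta_+-\zeta)1_{[\alpha,\beta]}.$$

Lemma 1 gives $\zeta\ge\eta_+$ on $[\alpha',\beta']$, while $\zeta=0$ elsewhere. Hence, almost everywhere,

$$\omega\le0\ \text{ on }[\alpha',\beta'],\qquad\omega\ge0\ \text{ outside }[\alpha',\beta']. \tag{6}$$

*Step 2: an inequality for each window.* Consider a window from $p$ to $q$, with range $[a,b]$ and occupation measure $m_0$. We claim that

$$\int_{\mathbb R\setminus[\alpha,\beta]}(s-\alpha)\,dm_0+\int_p^q\varphi\,\omega\,ds\le(\beta-\alpha)\,w^\pm\,1_{\{b>\beta\}}, \tag{7}$$

with the sign $+$ for a rising window and $-$ for a falling one. A primitive of $\varphi\omega$ thus acts as a storage function in the sense of [8].

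Time reversal exchanges $\eta_+$ with $\eta_-$, the two halves of the cycle, and $p$ with $q$. It turns $\omega$ into $-\omega$, and so preserves the left side of (7). We may therefore assume that the window is rising. Define

$$\rho=m_0-\omega1_{[p,q]}-\zeta1_{[a,b]},\qquad\sigma=m^+-\zeta1_{[a,b]}.$$

By Lemma 1, $m_0\ge\eta_+\ge\omega+\zeta$ on $[p,q]$, and $m_0\ge\eta\ge\zeta$ on the rest of $[a,b]$. So $\rho$ is non-negative and carried by $[a,b]$. Also, $\sigma$ is non-negative and carried by $[\alpha',\beta']$.

The measures $m_0$ and $m^+$ have the same mass and first moment. The left side of (7) therefore equals $\int\varphi\,d\sigma-\int\varphi\,d\rho$. Put
$$\sigma_1=\zeta1_{(-\infty,a)},\qquad\sigma_2=\zeta1_{(b,\infty)}+w^+1_{\{b\le\beta\}}\delta_\beta.$$
Then $\sigma_1+\sigma_2\le\sigma$. Since $\varphi(\alpha)=0$, inequality (7) is equivalent to

$$\int\varphi\,d\rho\ge\int\varphi\,d(\sigma_1+\sigma_2). \tag{8}$$

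If $\sigma_1\ne0$, then $a>\alpha'$ and $\sigma_1$ is carried by $[\alpha',a]$. If $\sigma_2\ne0$, then $b\le\beta'$ and $\sigma_2$ is carried by $[b,\beta']$.

Let $f$ be affine, non-negative on $[\alpha',\beta']$ and non-positive on $[a,b]\setminus[\alpha',\beta']$. By (6), $f\omega\le0$ on $[p,q]$. Since $\int f\,dm_0=\int f\,dm^+$, we get

$$\int f\,d\rho=\int f\,d\sigma-\int_p^qf\omega\,ds\ge\int f\,d(\sigma_1+\sigma_2). \tag{9}$$

Inequality (8) is clear if $\sigma_1=\sigma_2=0$. In each other case we choose such an $f$, with $f\le\varphi$ on $[a,b]$ and $f\ge\varphi$ on the support of $\sigma_1+\sigma_2$. Then (9) implies (8).

- If both measures are non-zero, then $[a,b]\subset[\alpha',\beta']$. Take $f(s)=s-\alpha$.
- If only $\sigma_1$ is non-zero, take $f(s)=\frac{a-\alpha}{\beta'-a}(\beta'-s)$. It is decreasing, equals $\varphi$ at $a$, and is negative beyond $\beta'$.
- If only $\sigma_2$ is non-zero, take $f(s)=\frac{b-\alpha}{b-\alpha'}(s-\alpha')$. It has slope at least $1$ and equals $\varphi$ at $b$. Thus $f\le s-\alpha\le\varphi$ for $s\le b$, and $f\ge\varphi$ on $[b,\beta']$.

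This proves (7).

*Step 3: summation.* Add (7) over all windows. The terms $\int_p^q\varphi\omega$ cancel because the path is closed. The right sides add up to
$$(\beta-\alpha)\big(w^+j^+(\beta)+w^-j^-(\beta)\big)\le j(\beta)B(\alpha,\beta).\qquad\square$$

We now remove loops from $m$, starting from the outside. Removing two tails while keeping the barycenter is related to the shadow construction of Beiglböck and Juillet [3].

**Proposition 7** *Let $m$ be as in Lemma 6, let $h$ be continuous, and let $0<\theta<1$. Let $H$ be the supremum of $\int h\,d\ell$ over $\theta\eta$-loops $\ell$ with barycenter $0$. Then*
$$\int h\,dm\le\frac{|m|}{T}H.$$

PROOF. We may assume $H<\infty$. Consider the measures $n\le m$ with zero first moment such that, with $\lambda=(|m|-|n|)/T$,

$$m-n=\lambda\theta\eta\ \text{ on the interior of }I(n),\qquad\int h\,d(m-n)\le\lambda H. \tag{10}$$

The measure $m$ is one of them. They form a weakly compact set, because if $n_i\to n$, any compact interval interior to $I(n)$ is eventually interior to $I(n_i)$. Choose $n$ of least mass.

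If $n$ is a multiple of $\delta_0$, possibly zero, the result follows from $Th(0)\le H$. Otherwise $I(n)=[\alpha,\beta]$ with $\alpha<0<\beta$. We show that this is impossible.

*Step 1: $n$ inherits (5).* Let $\vartheta\in\{\theta,1\}$. Let $(\alpha_1,\beta_1)$ be feasible for $\vartheta\eta$, with $[\alpha_1,\beta_1]\subset[\alpha,\beta]$, and put $E=\mathbb R\setminus[\alpha_1,\beta_1]$. If $\beta_1<\beta$, then (10) gives
$$\int_E(s-\alpha_1)\,d(m-n)=\lambda B_\theta(\alpha_1,\beta_1)\ge\lambda B_\vartheta(\alpha_1,\beta_1).$$
A possible atom at $\alpha_1$ does not matter, since the integrand vanishes there. Subtracting this from (5), and arguing symmetrically, we obtain

$$\begin{aligned}\int_E(s-\alpha_1)\,dn&\le(j(\beta_1)-\lambda)B_\vartheta(\alpha_1,\beta_1)&&\text{if }\beta_1<\beta,\\ \int_E(\beta_1-s)\,dn&\le(j(\alpha_1)-\lambda)A_\vartheta(\alpha_1,\beta_1)&&\text{if }\alpha_1>\alpha.\end{aligned} \tag{11}$$

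*Step 2: $(\alpha,\beta)$ is feasible for $\eta$.* Small symmetric pairs are feasible. So there is a feasible pair $(\alpha_1,\beta_1)$ of maximal length in $[\alpha,\beta]$. With $r=T-\int_{\alpha_1}^{\beta_1}\eta$, one has
$$A_1+B_1=(\beta_1-\alpha_1)r,\qquad\partial A_1/\partial\beta_1=r.$$
If $B_1>0$, then $r>0$, and a small increase of $\beta_1$ preserves feasibility. Hence $\beta_1<\beta$ implies $B_1=0$. Likewise, $\alpha_1>\alpha$ implies $A_1=0$.

Now use (11) with $\vartheta=1$.

- If $\beta_1<\beta$ and $\alpha_1=\alpha$, then $\int_{s>\beta_1}(s-\alpha)\,dn\le0$.
- If $\alpha_1>\alpha$ and $\beta_1=\beta$, then $\int_{s<\alpha_1}(\beta-s)\,dn\le0$.
- If both inequalities are strict, adding the two lines gives $(\beta_1-\alpha_1)\,n(E)\le0$.

Each contradicts $I(n)=[\alpha,\beta]$. Thus $(\alpha_1,\beta_1)=(\alpha,\beta)$.

*Step 3: $n$ has a positive density.* Since $\theta<1$, Step 2 gives $A_\theta(\alpha,\beta)>0$ and $B_\theta(\alpha,\beta)>0$. So $(\alpha,\beta_1)$ is feasible for $\theta\eta$ when $\beta_1<\beta$ is close to $\beta$. The first left side in (11) is then positive, which forces $j(\beta_1)>\lambda$.

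By monotonicity, $j>\lambda$ on $(0,\beta)$, and similarly on $(\alpha,0)$. As $j$ is integer-valued, $j-\lambda\ge2\delta_0$ there for some $\delta_0>0$. From $m\ge j\eta$ and (10), we get $n\ge2\delta_0\theta\eta1_{[\alpha,\beta]}$.

*Step 4: removing one more loop.* For $0<\delta\le\delta_0$, the measure $\rho=n-\delta\theta\eta1_{[\alpha,\beta]}$ satisfies $\rho\ge n/2$. The two atoms of the $\theta\eta$-cycle of $(\alpha,\beta)$ are both positive. Let $w$ be their total mass and $y\in(\alpha,\beta)$ their barycenter.

For small $\delta$, Lemma 3 gives $\tau\le\rho$ with mass $\delta w$ and barycenter $y$. Then
$$\ell=\theta\eta1_{[\alpha,\beta]}+\tau/\delta$$
is a $\theta\eta$-loop with barycenter $0$. The measure $n'=n-\delta\ell=\rho-\tau$ is non-negative, and $\tau$ vanishes on the interior of $I(n')$. So $n'$ satisfies (10) with $\lambda+\delta$ in place of $\lambda$. This contradicts the minimality of $|n|$. □

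**Theorem 8** *Assume A0 and A1, and let $T>0$. Every operation balanced at a level $c<s_{in}$ with lag $T/2$ satisfies*

$$Q\le\Lambda_T(c), \tag{12}$$

*where $\Lambda_T$ is given by (4). The values of Problems 1 and 2 are $V_T(\bar D)$ and $W_T(\bar s)$. Each is attained by a steady state or by a $T$-periodic cycle.*

PROOF. If $\int_0^\infty D<\infty$, then $Q=0$ and (12) holds. Otherwise, fix $\varepsilon>0$ and $\theta\in(0,1)$. By Lemma 10 in the Appendix, $s$ is eventually an $\eta^\varepsilon$-path and $Q=\limsup\frac1t\int_0^t\nu(s)$.

Choose a subsequence $(u_i)$ of the times $(t_k)$ along which these averages tend to $Q$ and $s(u_i)$ converges. Fix a $C^1$ function $\chi$ on $[0,T/2]$ with $\chi(0)=0$, $\chi(T/2)=1$ and $\int\chi=0$.

For $i>i_0$, consider $s$ on $[u_{i_0},u_i]$. Extend its last window to duration $T/2$ by a stop at $c$, and add $(s(u_{i_0})-s(u_i))\chi$ on that window. If $i_0$ is large, the result is a closed $\eta^{2\varepsilon}$-path for every $i>i_0$, and all its windows have mean $c$. Its duration and its integral of $\nu$ differ from $u_i$ and $\int_0^{u_i}\nu(s)$ by amounts bounded in $i$.

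Apply Prop. 7 with $h=\nu$ and let $i\to\infty$. This gives a $\theta\eta^{2\varepsilon}$-loop $\ell$ with barycenter $c$ and $\frac1T\int\nu\,d\ell\ge Q-\varepsilon$. Letting $\varepsilon\to0$ and $\theta\to1$, Lemma 2(iii) yields (12).

We conclude with Prop. 5(i). In Problem 2, $Q\le\Lambda_T(c)\le W_T(\bar s)$. In Problem 1, either $c\ge\bar s$, or (12) gives $\Lambda_T(c)\ge\bar D$. In both cases $c\ge V_T(\bar D)$. The periodic optimizers are balanced with lag $T/2$, so they attain these bounds. □

In particular, suppose the mean of $s$ must equal $\bar s$ on each interval $[kT,(k+1)T]$. The best flow is then $W_{2T}(\bar s)$, attained by a suitably shifted $2T$-periodic optimizer. By Prop. 5(iii), it exceeds $W_T(\bar s)$ whenever $W_T(\bar s)>\bar D$. In that case the lag $T/2$ in Theorem 8 cannot be replaced by any larger number.

**Remark 1** The bound $Q\le W_T(\bar s)$ can fail if the window means are only required to be at most $\bar s$. Take $s_{in}=1000$, $[D_-,D_+]=[0,1]$, $\bar s=5$, $\bar D=10^{-3}$ and $T=2$. Let $\nu$ be non-decreasing, equal to $\bar D$ on $[1,6.1]$, and with values in $(\bar D,1.01\bar D]$ beyond $6.1$. Then $v_-\le1.01$ everywhere, and $v_-\ge0.99$ on $[1,6.2]$.

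For a feasible pair of length $l=b-a$, the condition $B\ge0$ gives $b\le5+l-l^2/4.04\le6.01$. Hence $W_2(5)=\bar D$.

Now rest at $s=1$, and rise with $D_+$ so as to reach $6.2$ at $t=1/4$. The rise takes less than $0.01$. Descend with $D_-$ to $1$, rest until an integer time, and repeat. The mean of $s$ is below $4.96$ on $[0,1]$ and below $4.97$ on $[1,2]$, and $s<5$ during the rest of the period. Yet $Q>\bar D$.

For moving averages, inequality constraints can be handled and the period does not double.

**Proposition 9** *Assume A0 and A1, and consider any operation.*

*(i) If $\int_t^{t+T}D\ge T\bar D$ for all large $t$, then $\liminf\frac1t\int_0^ts\ge V_T(\bar D)$.*

*(ii) If $\int_t^{t+T}s\le T\bar s$ for all large $t$, then $Q\le W_T(\bar s)$.*

*The $T$-periodic optimizers attain both bounds.*

PROOF. Let $M(t)=\frac1T\int_t^{t+T}s$, so that $TM'(t)=s(t+T)-s(t)$. We may assume $\int_0^\infty D=\infty$ and use Lemma 10.

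(i) It suffices to show that $c:=\liminf M\ge V_T(\bar D)$, and we may assume $c<\bar s$. As $M$ is bounded and $C^1$, there are $u_i\to\infty$ with $M(u_i)\to c$ and $M'(u_i)\to0$. A subsequence of $s(u_i+\cdot)$ converges uniformly on $[0,T]$ to a closed path.

By Lemma 2, its occupation measure $m$ is an $\eta^0$-loop with barycenter $c$, and the path stays below $s_{in}$. So $x(u_i)$ and $x(u_i+T)$ have the same positive limit. Integrating the equation for $\ln x$ gives $\int\nu\,dm\ge T\bar D$. Prop. 5(i) concludes.

(ii) Choose multiples $u_i\to\infty$ of $T$ such that $\frac1{u_i}\int_0^{u_i}\nu(s)\to Q$ and $s(u_i+\cdot)$ converges uniformly on $[0,T]$. Close the restriction of $s$ to $[u_{i_0},u_i]$ by an affine correction on its last interval of length $T$, and extend it periodically. For large $i_0$, this gives an $NT$-periodic $\eta^{2\varepsilon}$-path, with $N$ an integer. Its moving average, still denoted $M$, is at most $\bar s+\varepsilon$.

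Let $t^*$ maximize $M$. The piece $[t^*,t^*+T]$ is closed, since $M'(t^*)=0$. If $N\ge2$, delete this piece. Each new moving average across the cut has the form
$$M(t^*-\xi)+M(t^*+T-\xi)-M(t^*)\le M(t^*),\qquad0\le\xi\le T.$$
By induction, the occupation measure is a sum of $N$ $\eta^{2\varepsilon}$-loops with barycenters at most $\bar s+\varepsilon$. For large $i$, the mean of $\nu$ on one of them is at least $Q-\varepsilon$. Lemma 2(iii) and Prop. 5(i) conclude. □

## 5 Illustrations

For the Monod and Haldane functions, $\nu$ has a concave majorant that touches it at $\bar s$ [2, Sec. 2]. No chord passes above $(\bar s,\bar D)$, so the steady state solves Problem 2. For the Hill function with exponent larger than one, Theorem 8 reduces Problem 2 to the two-variable maximization (4), for every $T$.

For the Contois function $\mu=\mu_{max}s/(Kx+s)$ with $KY>1$, $\nu$ is convex. The weight $\eta^0$ is not integrable at either end of the component of $\Omega$ containing $\bar s$. Sliding an interval of $\eta^0$-mass $T$ across $\bar s$ therefore gives a loop $\hat m=\eta^01_{[s_m,s_M]}$ with barycenter $\bar s$. This is the bang-bang solution of [2, Prop. 7].

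Let $m$ be another non-Dirac loop with barycenter $\bar s$, and let $I(m)=[a,b]$. Then $m-\hat m$ is non-negative on $[a,b]$ and non-positive elsewhere, while $\nu-L_{ab}$ has the opposite signs on $[0,s_{in}]$. Hence $\int\nu\,dm\le\int\nu\,d\hat m$. Jensen's inequality covers the Dirac loop. By Theorem 8, this bang-bang control is optimal among all operations admitted in Problem 2.

The same comparison applies for small $T$ whenever $\nu$ is $C^2$ near $\bar s$ with $\nu''(\bar s)>0$, because all loops with barycenter $\bar s$ lie within $O(T)$ of it. The measure $\hat m$ is asymptotically uniform on an interval of length $T/\eta^0(\bar s)$. Taylor's formula gives

$$W_T(\bar s)-\bar D\sim\frac{\nu''(\bar s)}{24\,\eta^0(\bar s)^2}\,T^2\qquad(T\to0).$$

For short windows of length $T$, the optimal gain $W_{2T}(\bar s)-\bar D$ is thus asymptotically four times the best $T$-periodic gain.

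With the Contois parameters of [2, Sec. 5] and $\bar D=0.5$, one has $\nu(s)=s/(20-2s)$, $\bar s=5$, $\nu''(5)=0.08$ and $\eta^0(5)\approx0.924$. To leading order, the gain rises from about $0.0039\,T^2$ to about $0.0156\,T^2$, with time in hours.

## 6 Conclusion

Under A0 and A1, periodic controls are optimal among all operations for both averaging rules considered here, and the rule determines the period. Bounds on moving averages of length $T$ lead to period $T$. A common mean on consecutive windows of length at most $T$ leads to period $2T$.

Two variants are not solved here. The first is an upper bound on the mean over each fixed window, for which Remark 1 shows that the answer can differ. The second is a prescribed treated volume on each fixed window.

## Appendix

The following lemma reduces (1) to the scalar setting for arbitrary initial states.

**Lemma 10** *Consider an operation with $\int_0^\infty D=\infty$. Then $z\to0$, $s$ is eventually an $\eta^\varepsilon$-path for each $\varepsilon>0$, and*
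$$\frac{d}{dt}\ln x=\nu(s)-D+o(1).$$
*Suppose moreover that, for some $c<s_{in}$, every sufficiently late interval of length $T$ contains a time at which $s\le c$. Then $Q=\limsup\frac1t\int_0^t\nu(s)$.*

PROOF. From $\dot z=-Dz$ we get $z\to0$. So $(s,x)$ approaches the compact segment $\{x=Y(s_{in}-s),\ 0\le s\le s_{in}\}$, near which $\mu$ is uniformly continuous. With $\tilde s=\min(s,s_{in})$, it follows that
$$\mu(s,x)=\nu(s)+o(1),\qquad\dot s=(D-\nu(\tilde s))(s_{in}-\tilde s)+o(1).$$
This proves the first assertions.

At late times with $s\le c$, the biomass is bounded away from zero. Since $x$ is bounded above and $\ln x$ has a bounded derivative, $\ln x$ is bounded. Hence $\frac1t\int_0^t(\nu(s)-D)\to0$. □
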